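\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\stv}{S_{\mathrm{stat}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\est}{\widehat{S}}
\newcommand{\NP}{\mathsf{NP}}

\title{\bf Estimating Statistical Similarity by Rounding Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical similarity of two distributions is $\stv(P,Q):=\sum_x\min(P(x),Q(x))$.
Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran proved that it has a deterministic fully polynomial-time approximation scheme (FPTAS) when $P$ and $Q$ are product distributions.
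We give a simpler proof, with no loss in generality or running time.
We round each marginal likelihood ratio to a power of a fixed number and multiply $n$ univariate polynomials.
Correctness is a term-by-term comparison of two sums.
The same argument handles Bayes nets on a common tree, while for two different forests the problem is $\NP$-hard.
\end{abstract}

\section{Introduction}

Two distributions $P$ and $Q$ on a finite set have in common a total mass of
\begin{equation}
\stv(P,Q):=\sum_x\min(P(x),Q(x)),
\label{eq:def}
\end{equation}
which is called their \emph{statistical similarity}.
For product distributions this sum has exponentially many terms, and evaluating it exactly is $\#\mathsf{P}$-hard~\cite{BGM23}.
The main theorem of Bhattacharyya et al.~\cite{BGM25} is that it nevertheless has an FPTAS.

Their algorithm processes the coordinates in order and compresses the distribution of the likelihood ratio after each one.
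Its analysis follows a multiplicative error and an additive error through all $n$ compressions.
We show that it is enough to round the input once and then compute exactly.
The rounding changes every term of~\eqref{eq:def} by a factor of at most $1+\varepsilon$, so it changes the sum by at most that factor, however small the sum may be.

\subsection{Motivating Applications}

Suppose that a sample comes from $P$ with prior probability $\alpha$ and from $Q$ with prior probability $\beta=1-\alpha$.
The best guess of its origin is wrong with probability $\sum_x\min(\alpha P(x),\beta Q(x))$, the \emph{Bayes error}.
Product distributions arise here when features, or the votes of experts, are independent given the truth~\cite{KA24}.
The Bayes error is then often exponentially small, which is why one asks for a multiplicative estimate.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:results} states the results.
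Section~\ref{sec:fptas} contains the whole proof of the main theorem.
Section~\ref{sec:trees} is a supplement on tree distributions, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$, and logarithms are to base $2$.

\begin{definition}
An \emph{FPTAS} for a nonnegative function $f$ is a deterministic algorithm that, given an instance $w$ and $\varepsilon\in(0,1]$, returns a number between $f(w)/(1+\varepsilon)$ and $(1+\varepsilon)f(w)$ in time polynomial in $|w|$ and $1/\varepsilon$.
\end{definition}

Product distributions $P,Q$ on $[\ell]^n$ are given by their marginals $P_i,Q_i$, so that $P(x)=\prod_iP_i(x_i)$ and $Q(x)=\prod_iQ_i(x_i)$.
The marginal probabilities are fractions written in binary, and they may be zero.
We write $N$ for the length of the input and $\tau$ for the least positive probability in it.
Thus $\tau\ge2^{-N}$.

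Our polynomials may have negative exponents, and we store them as arrays of coefficients.
An empty sum is $0$.

\section{Related Work}
\label{sec:related}

The only earlier proof of the main theorem that we know is the one in~\cite{BGM25}.
It adapts the sparsification method that Feng, Liu, and Liu~\cite{FLL24} introduced for the total variation distance $\dtv=1-\stv$.
After each coordinate, the likelihood ratio is replaced by its conditional mean on each interval of a geometric partition.
The interval next to zero causes an additive error.
Two inductions bound the accumulated error from above and from below, and the additive part is absorbed by a coupling argument showing that $\stv$ is either $0$ or at least $\tau^n$.
Our proof needs none of these steps.

Multiplicative approximation of $\dtv$ has since been made faster, using randomness~\cite{ABG26}, and has been extended to mixtures and other latent-variable models~\cite{Fu26,BCFM26}.
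A multiplicative estimate of $\dtv$ gives only an additive estimate of $\stv$.

The algorithmic idea that we use is not new.
Rounding an input so that an exact dynamic program applies is the classical approach to knapsack~\cite{IK75}.
Placing likelihood ratios on a geometric grid and convolving is standard in differential privacy.
The closest precedents there are the privacy buckets of Meiser and Mohammadi~\cite{MM18} and the algorithm of Murtagh and Vadhan~\cite{MV16}, which builds on Dyer's knapsack counting~\cite{Dye03}.
Zheng, Cheng, Maniu, and Mo~\cite{ZCMM15} similarly round log-odds to estimate the accuracy of Bayesian voting up to an additive error.
Our contribution is the observation that, for $\stv$, this plain procedure is already an FPTAS.

\section{Our Results}
\label{sec:results}

We prove the main theorem of~\cite{BGM25} in the following form.

\begin{theorem}
\label{thm:main}
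Given product distributions $P,Q$ on $[\ell]^n$ and $\varepsilon\in(0,1]$, one can deterministically compute a number $\est$ with
\[
\est\le\stv(P,Q)\le(1+\varepsilon)\est,
\]
using $O(n^3\ell\log(2/\tau)/\varepsilon)$ arithmetic operations on rationals of $\mathrm{poly}(N,1/\varepsilon)$ bits.
In particular, the statistical similarity of product distributions has an FPTAS.
\end{theorem}

For comparison, the operation count in~\cite{BGM25} is $\widetilde O\big(n^3\ell\log((1+\varepsilon)/(\varepsilon\tau))/\varepsilon\big)$.

That paper also proves $\NP$-hardness for Bayes nets of in-degree $2$, and leaves tree distributions open.
Our proof carries over to trees, provided that $P$ and $Q$ use the same one.

\begin{theorem}
\label{thm:trees}
Consider distributions $P,Q$ on $[\ell]^n$ given by Bayes nets of in-degree at most $1$.
\begin{enumerate}
\item[(i)] If the two nets have the same graph, then $\stv(P,Q)$ has an FPTAS.
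\item[(ii)] If the graphs may differ, then deciding whether $\stv(P,Q)>0$ is $\NP$-complete, even for $\ell=3$. Multiplicative approximation is therefore $\NP$-hard.
\end{enumerate}
\end{theorem}

\section{Estimating Statistical Similarity}
\label{sec:fptas}

This section proves Theorem~\ref{thm:main}.

\paragraph{Setting and Algorithm Definition.}

Let $M:=\lceil2n/\varepsilon\rceil$ and $\rho:=1+1/M$, so that $\rho^n\le e^{\varepsilon/2}\le1+\varepsilon$.
Let $A_i:=\{a\in[\ell]:P_i(a)Q_i(a)>0\}$.
For $a\in A_i$, let $k_i(a)$ be the integer with
\begin{equation}
\rho^{k_i(a)}\le\frac{P_i(a)}{Q_i(a)}<\rho^{k_i(a)+1}.
\label{eq:round}
\end{equation}

\begin{algorithm}[H]
\caption{Estimating $\stv(P,Q)$ for product distributions.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $k_i(a)$ for all $i\in[n]$ and $a\in A_i$.
\STATE Expand $\displaystyle G(z):=\prod_{i=1}^n\,\sum_{a\in A_i}Q_i(a)\,z^{k_i(a)}$ as $\displaystyle\sum_jc_jz^j$, one factor at a time.
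\RETURN $\displaystyle\est:=\sum_jc_j\min(\rho^j,1)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Running Time.}

Let $K:=M\lceil\log(2/\tau)\rceil$.
Since $\rho^M\ge2$, we have $\rho^K>1/\tau$.
The ratios in~\eqref{eq:round} lie in $[\tau,1/\tau]$, so $|k_i(a)|\le K$, and $k_i(a)$ can be found by comparing its ratio with $\rho^{-K},\dots,\rho^K$.
Each partial product in Line~2 has its exponents in $[-nK,nK]$, and each factor has at most $\ell$ terms.
One multiplication therefore takes $O(nK\ell)$ operations, and the whole algorithm takes $O(n^2K\ell)=O(n^3\ell\log(2/\tau)/\varepsilon)$.

For the bit lengths, let $D\le2^N$ be the product of all denominators in the input.
The coefficients in Line~2 always lie in $[0,1]$ and are multiples of $1/D$.
The partial sums in Line~3 lie in $[0,1]$ and are multiples of $1/(D(M+1)^{nK})$.
These numbers, and the powers of $\rho$ that we use, have $O(N+nK\log M)=\mathrm{poly}(N,1/\varepsilon)$ bits.

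\paragraph{Correctness.}

As $\rho^n\le1+\varepsilon$, the following lemma completes the proof.

\begin{lemma}
\label{lem:correct}
We have $\est\le\stv(P,Q)\le\rho^n\est$.
\end{lemma}

\begin{proof}
Let $A:=A_1\times\dots\times A_n$, and for $x\in A$ let $k(x):=\sum_ik_i(x_i)$.
By distributivity,
\begin{equation}
G(z)=\sum_{x\in A}Q(x)\,z^{k(x)}.
\label{eq:expand}
\end{equation}
Outside $A$ we have $\min(P(x),Q(x))=0$. Hence
\[
\est=\sum_{x\in A}Q(x)\min\big(\rho^{k(x)},1\big)
\qquad\text{and}\qquad
\stv(P,Q)=\sum_{x\in A}Q(x)\min\Big(\frac{P(x)}{Q(x)},1\Big).
\]
Multiplying~\eqref{eq:round} over the $n$ coordinates gives $\rho^{k(x)}\le P(x)/Q(x)\le\rho^n\rho^{k(x)}$.
So each term of the second sum is between $1$ and $\rho^n$ times the corresponding term of the first.
\end{proof}

\begin{remark}
The scaled problem considered in~\cite{BGM25} needs only a different last line.
For rationals $\alpha,\beta\ge0$, the same comparison shows that $\sum_jc_j\min(\alpha\rho^j,\beta)$ is within a factor $1+\varepsilon$ of $\sum_x\min(\alpha P(x),\beta Q(x))$.
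One polynomial $G$ thus estimates the Bayes error for every prior.
\end{remark}

\section{Statistical Similarity of Tree Distributions}
\label{sec:trees}

\subsection{Bayes Nets}

A Bayes net of in-degree at most $1$ consists of a rooted forest on $[n]$ and, for every node $v$ and value $b\in[\ell]$, a distribution $P_v(\cdot\mid b)$ on $[\ell]$.
It defines $P(x):=\prod_vP_v(x_v\mid x_{\pi(v)})$, where $\pi(v)$ is the parent of $v$.
When $v$ is a root, we read $x_{\pi(v)}$ as the constant $1$.

\subsection{Proof of Theorem~\ref{thm:trees}}

\paragraph{Part (i).}

Whenever $P_v(a\mid b)$ and $Q_v(a\mid b)$ are both positive, round their ratio as in~\eqref{eq:round} to get an integer $k_v(a\mid b)$.
Working up from the leaves, compute
\[
G_{v,b}(z):=\sum_{a\,:\,P_v(a\mid b)Q_v(a\mid b)>0}Q_v(a\mid b)\,z^{k_v(a\mid b)}\prod_{u\text{ child of }v}G_{u,a}(z),
\]
and let $G$ be the product of $G_{r,1}$ over all roots $r$.
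Expanding the recursion gives~\eqref{eq:expand}, now with $A:=\{x:P(x)Q(x)>0\}$ and $k(x):=\sum_vk_v(x_v\mid x_{\pi(v)})$.
For $x\in A$, the ratio $P(x)/Q(x)$ is again a product of $n$ of the ratios that were rounded.
So the proof of Lemma~\ref{lem:correct} applies to the output of Line~3.

Computing $G$ takes $O(n\ell^2)$ additions and multiplications of polynomials.
As before, their exponents lie in $[-nK,nK]$, and their coefficients are multiples of $1/D$ in $[0,1]$.
The running time is thus polynomial in $N$ and $1/\varepsilon$.

\paragraph{Part (ii).}

A point $x$ with $P(x)Q(x)>0$ certifies that $\stv(P,Q)>0$, so the problem is in $\NP$.
We reduce from graph $3$-colorability, which is $\NP$-complete~\cite{GJS76}.
We use a device familiar from read-once branching programs (cf.~\cite{FHS78}): one model checks that the copies of each variable agree, and the other checks the constraints.

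Given a graph, take a variable with values in $[3]$ for each pair $(v,e)$ in which $v$ is an endpoint of the edge $e$.
In $P$, the variables of each vertex form a directed path; the first is uniform and each of the others copies its parent.
In $Q$, the two variables of each edge form a directed path; the first is uniform and the second is uniform on the two remaining values.
Then $P(x)>0$ exactly when $x$ gives each vertex a single color, and $Q(x)>0$ exactly when $x$ gives different colors to the two ends of each edge.
Hence $\stv(P,Q)>0$ if and only if the graph is $3$-colorable.
\qed

\section{Conclusion}
\label{sec:conclusion}

The FPTAS rests on two facts.
Rounded likelihood ratios have only polynomially many possible products, and a small relative change in $r$ causes only a small relative change in $\min(r,1)$.
The second fact fails near $r=1$ for $\max(1-r,0)$, the corresponding function for $\dtv$.
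This explains why statistical similarity can do without the machinery developed for total variation distance.

\end{document}
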